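\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,scale={0.72,0.74}]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Indifference as a short route to recurrence among Q-learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pricing algorithms that never stop learning can move in and out of cooperation indefinitely. For two Q-learners in the prisoner's dilemma with one-period memory, a theorem of Meylahn and Sch\"afer states that, at small constant learning rates, all strategy profiles made up of best responses belong to a unique recurrent set. Their argument rests on a finite-sample error bound for Q-learning. We give a short, self-contained proof that uses neither such a bound nor any property of best responses. One fixed sequence of play makes all Q-values nearly equal, and a second puts them in any desired order. This shows that the recurrent set consists of all 256 strategy profiles. The proof also covers parameters at which best responses are not unique, and its critical learning rate does not depend on the exploration rate.

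\medskip\noindent
{\it Q-Learning, Collusion, Prisoner's Dilemma, Recurrence, Rotor Walks}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulations in which Q-learning algorithms sustain high prices have made the long-run behaviour of interacting learners a question for competition policy \citep{waltman2008,calvano2020}. When exploration is phased out, one asks where the algorithms end up. When the learning and exploration rates stay constant, the algorithms keep changing strategy, and one must first ask which strategies they keep returning to.

\citet{meylahn2026} address this question for the prisoner's dilemma with one-period memory. Their Theorem~4.1 states that, for a small enough learning rate, every strategy profile in which each player uses a best response to some strategy lies in a unique recurrent set. The theorem underlies their study of the fraction of time that the algorithms spend cooperating. They leave open whether the recurrent set contains further profiles.

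Their proof has three parts. It first selects sequences of play whose empirical distribution is closest in total variation to the stationary distribution of a given profile. It then invokes the error bound of \citet{beck2012} to bring each Q-table close to the optimal Q-values against the opponent. Finally, it compares the error with the smallest gap between optimal Q-values, which must be positive. The difficulty sits in the second part: the cited bound is a substantial result, and it concerns randomly sampled transitions, so it must also be transferred to the selected sequences.

In this paper, we prove the theorem without making the players learn best responses. We steer them to indifference instead. If zero is placed between the payoffs for mutual defection and mutual cooperation, play can be scheduled so that the rewards credited to each Q-value cancel. Such a schedule erases both Q-tables. Starting from erased tables, a slight imbalance in the schedule decides which action each player prefers in each state. Both steps are deterministic, and the only role of exploration is to give the schedule a positive probability.

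The proof needs a counting rule, one contraction inequality and a $2\times2$ linear system. It also yields more than the original statement, since every profile turns out to be recurrent, whether or not best responses are unique.

\section{Related Literature}
\label{sec:relatedlit}

We review the work closest to our result and indicate where the ingredients of the proof come from. None of the results cited in this section is assumed in our proofs.

\paragraph{Recurrence under persistent exploration.}
The model and the theorem are due to \citet{meylahn2026}, and we know of no earlier proof other than theirs. We keep two of their observations: any finite sequence of play has a probability bounded away from zero, and this can be applied in consecutive blocks of time. Explicit paths of play are also used in stochastic stability analyses of Q-learning, both without memory \citep{dolgopolov2024,xu2026} and with one-period memory \citep{liu2026}. These concern the limit of rare exploration. In particular, \citet{liu2026} study the frequency of cooperation within a given closed communicating class of a finite-precision process.

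\paragraph{Correlated play and indifference.}
For memoryless Q-learners, \citet{banchio2022} show that correlation between the players' actions can sustain cooperation, and they study steady states at which the two actions have equal Q-values. There the correlation is produced by the learning dynamics. We impose it through a prescribed sequence of play, in all four states at once.

\paragraph{Deterministic sampling.}
Sequences that match prescribed frequencies up to a bounded error are classical \citep{tijdeman1980}. Placing one at each state of a Markov chain gives the rotor and stack walks studied by \citet{holroyd2010}. Our sequences of play are walks of this kind, for which a crude error bound suffices. Subtracting accumulated noise from the iterates is a standard device in stochastic approximation \citep{kushner2003}, and our contraction step is an elementary, deterministic form of the argument used for Q-learning by \citet{tsitsiklis1994}. Our contribution is the erase-and-write construction to which these tools are applied.

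\section{Model}
\label{sec:setting}

This section recalls the setting of \citet{meylahn2026}. Two players $i\in\{1,-1\}$ repeatedly choose an action from $\mathcal{A}=\{D,C\}$. The state is the previous pair of actions, so that $\mathcal{S}=\{(D,D),(D,C),(C,D),(C,C)\}$ and $s_{t+1}=(a^1_t,a^{-1}_t)$. Listed in this order, the rewards for the four pairs are
\[
r^{1}=(P,T,S,R),\qquad r^{-1}=(P,S,T,R),\qquad\text{where } T>R>P>S.
\]

Player $i$ holds a table $Q^i_t:\mathcal{S}\times\mathcal{A}\to[S,T]$. In period $t$, one of its entries is updated according to
\begin{equation}
\label{eq:update}
Q^i_{t+1}(s_t,a^i_t)=(1-\alpha)Q^i_t(s_t,a^i_t)+\alpha\big[(1-\delta)r^i(s_{t+1})+\delta V^i_t\big],
\end{equation}
where $V^i_t=\max_{a}Q^i_t(s_{t+1},a)$, and the other entries are unchanged. Here $\alpha\in(0,1)$ is the learning rate and $\delta\in(0,1)$ the discount factor. The update is a convex combination, so the entries stay in $[S,T]$. We allow any initial state and any initial tables with entries in this interval.

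Given the history $\mathcal{F}_t$ up to time $t$, the players act independently. Each takes the greedy action, which maximises $Q^i_t(s_t,\cdot)$, with probability $1-\epsilon/2$ and the other action with probability $\epsilon/2$, where $\epsilon\in(0,1)$. Ties may be broken by any rule. Hence
\begin{equation}
\label{eq:explore}
\mathbb{P}(s_{t+1}=s\mid\mathcal{F}_t)\geq(\epsilon/2)^2\qquad\text{for all } s\in\mathcal{S}.
\end{equation}
An $\epsilon$-greedy strategy $\pi$ is specified by its greedy action $\pi(s)$ in each state, and $\Pi_\epsilon$ is the set of these 16 strategies. We write $\boldsymbol{\pi}_t\in\Pi_\epsilon\times\Pi_\epsilon$ for the profile encoded by the tables at time $t$.

\paragraph{Best responses.}
Let $\pi(b\mid s)$ be the probability that $\pi$ plays $b$ in state $s$. The optimal Q-values of player $i$ against $\pi$ are the unique solution, with entries in $[S,T]$, of
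\begin{equation}
\label{eq:bellman}
Q^{i,\pi}(s,a)=\sum_{b\in\mathcal{A}}\pi(b\mid s)\Big[(1-\delta)r^i(s')+\delta\max_{a'}Q^{i,\pi}(s',a')\Big],
\end{equation}
where $s'$ is the pair in which $i$ plays $a$ and the opponent plays $b$. A best response $\mathrm{BR}(\pi)$ is a strategy that is greedy for this table. Equation~\eqref{eq:bellman} is not used in the proof of Theorem~\ref{thm:main}.

\section{Theoretical Analysis}
\label{sec:theory}

We now state the result. As in \citet{meylahn2026}, recurrence refers to strategy profiles: the claim is that the profiles in question can be reached from every state and pair of tables, so that they lie in a single closed communicating class, and that they are almost surely visited infinitely often. The last sentence of the following theorem is their Theorem~4.1.

\begin{theorem}[Unique Recurrent Set]
\label{thm:main}
For all $T>R>P>S$ and $\delta\in(0,1)$ there is $\alpha^c>0$ with the following property. For each $\alpha\in(0,\alpha^c)$ there is an integer $K$ such that, for every $\epsilon\in(0,1)$ and every initial condition,
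\begin{equation}
\label{eq:main}
\mathbb{P}(\boldsymbol{\pi}_{t+K}=\boldsymbol{\pi}\mid\mathcal{F}_t)\geq(\epsilon/2)^{2K}
\qquad\text{for all } t\geq0 \text{ and } \boldsymbol{\pi}\in\Pi_\epsilon\times\Pi_\epsilon,
\end{equation}
and almost surely every profile is visited infinitely often. In particular, there is a unique recurrent set, and it contains
\[
\{(\tilde\pi^1,\tilde\pi^{-1}):\text{each }\tilde\pi^i\text{ is a best response to some }\pi\in\Pi_\epsilon\}.
\]
\end{theorem}

Appendix~\ref{app:proof} contains the full proof, whose idea is as follows. Shift the payoffs so that $P<0<R$. A player then gains when the opponent cooperates and loses when the opponent defects. Suppose that, from every state, the pairs $(D,D)$, $(D,C)$, $(C,D)$, $(C,C)$ are played in the proportions
\[
-T/P\;:\;1+y\;:\;1+x\;:\;-S/R.
\]
When $x=y=0$, gains and losses cancel for both actions of both players, and discounting shrinks all Q-values to order $\alpha$. Over a bounded number of further periods, each Q-value merely adds up its rewards, up to an error of order $\alpha^2$. For general $x$ and $y$, the advantage of $C$ over $D$ then grows at a rate proportional to $Sx-Ty$ for one player and to $Sy-Tx$ for the other. These two rates can be given any signs, separately in each state.

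Theorem~\ref{thm:main} says nothing about optimal Q-values. The argument of \citet{meylahn2026} also aims to show that the tables return close to these values, and it leads to a critical learning rate in terms of their smallest gap. Although the theorem does not require either fact, both follow by recentring the erasing step.

\begin{proposition}[Return to the Optimal Q-values]
\label{prop:optimal}
For all $\alpha,\delta,\epsilon\in(0,1)$, all $\pi^1,\pi^{-1}\in\Pi_\epsilon$ and every initial condition, almost surely
\[
\liminf_{t\to\infty}\;\max_{i,s,a}\big|Q^i_t(s,a)-Q^{i,\pi^{-i}}(s,a)\big|\leq\frac{6\alpha(T-S)}{1-\delta}.
\]
Hence, if $\Delta=\min_{i,\pi,s}|Q^{i,\pi}(s,C)-Q^{i,\pi}(s,D)|$ is positive, every profile of best responses is almost surely visited infinitely often whenever
\begin{equation}
\label{eq:threshold}
\alpha<\frac{(1-\delta)\Delta}{12(T-S)}.
\end{equation}
\end{proposition}

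The proof is in Appendix~\ref{app:optimal}. For comparison, with $T=1$ and $S=0$, the critical rate given by \citet{meylahn2026} is at most $(1-\delta)^2\Delta^2/(2048\,\delta^2)$. The bound \eqref{eq:threshold} is linear in $(1-\delta)\Delta$, and it is the larger of the two whenever $\delta\geq0.1$.

\section{Conclusion}
\label{sec:conclusion}

We have derived recurrence among slowly learning Q-learners from the fact that their tables can be erased and rewritten by a fixed sequence of play. This replaces the finite-sample theory of Q-learning with a direct calculation and identifies the recurrent set as the whole space of profiles.

Since every profile recurs, recurrence alone cannot distinguish cooperative from competitive outcomes. That distinction has to come from occupation times. We do not address the conjecture of \citet{meylahn2026} that these converge, nor their heuristic boundary for cooperation. Our constants are not optimised, and the value of $\alpha^c$ in Theorem~\ref{thm:main} is far below the learning rates used in their simulations.

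\section{Declaration of generative AI use}

The proofs and the text of this paper were produced by Claude, an AI system.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

An increasing affine map, applied to both payoffs and Q-values, preserves \eqref{eq:update} and the greedy actions. Placing the origin at a point of $(P,R)$ other than $(T+S)/2$, we may therefore assume that
\[
S<P<0<R<T,\qquad T-S=1,\qquad T+S\neq0.
\]

Write $Q_t(e)=Q^i_t(s,a)$ for an entry $e=(i,s,a)$, and $\|\cdot\|$ for the maximum norm over the 16 entries. A sequence of states determines $Q_t$ from $Q_0$. Let $Z_t(e)$ be $1-\delta$ times the sum of the rewards used in the updates of $e$ before time $t$, and put $E_t=Q_t-\alpha Z_t$. Then $E_t(e)$ changes only when $e$ is updated, in which case the reward cancels from \eqref{eq:update}:
\begin{equation}
\label{eq:E}
E_{t+1}(e)=E_t(e)+\alpha\big[\delta V^i_t-Q_t(e)\big],\qquad\text{where } |V^i_t|\leq\|Q_t\|.
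\end{equation}

\paragraph{Step 1: Scripts.}
Given numbers $x_s,y_s>-1$ for each state $s$, define positive probability vectors on $(D,D),(D,C),(C,D),(C,C)$ by
\[
p_s=c_s\,\big(-T/P,\;1+y_s,\;1+x_s,\;-S/R\big),
\]
where $c_s>0$ normalises the sum. Let $N_t(s,s')$ count the transitions from $s$ to $s'$ in the first $t$ periods, let $N_t(s)=\sum_{s'}N_t(s,s')$, and put
\[
d_t(s,s')=N_t(s,s')-p_s(s')N_t(s),\qquad\text{so that}\quad\sum_{s'}d_t(s,s')=0.
\]
The \emph{script} is the sequence of states that starts at $(D,D)$ and always moves from the current state $s$ to the first $s'$ with $d_t(s,s')\leq0$. It does not depend on $\alpha$, $\epsilon$ or $Q_0$.

A move increases only the chosen $d_t(s,s')$, and by at most one. Thus $d_t\leq1$, and the zero sums give $|d_t|\leq3$. Some state is visited infinitely often, and since $d_t$ is bounded, every transition out of such a state occurs infinitely often. Hence all states are visited, and all entries are updated, infinitely often.

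Each entry receives two possible rewards, $R$ and $S$ or $T$ and $P$, whose absolute values sum to at most one. Replacing $N_t(s,s')$ by $p_s(s')N_t(s)$ in the total reward of $e=(i,s,a)$ therefore gives
\begin{equation}
\label{eq:Z}
\big|Z_t(e)-(1-\delta)\,c_sN_t(s)\,g(e)\big|\leq3(1-\delta),
\end{equation}
where
\begin{align*}
g(1,s,C)&=(1+x_s)S-(S/R)R=Sx_s, & g(-1,s,C)&=Sy_s,\\
g(1,s,D)&=(1+y_s)T-(T/P)P=Ty_s, & g(-1,s,D)&=Tx_s.
\end{align*}

\paragraph{Step 2: Erasing.}
Follow the script with all $x_s=y_s=0$. By \eqref{eq:Z},
\[
\|Q_t-E_t\|=\alpha\|Z_t\|\leq\eta:=3\alpha(1-\delta).
\]
Let $q_t$ and $u_t(e)$ be the suprema of $\|Q_t\|$ and $|E_t(e)|$ over all initial tables, and let $L=\limsup_t q_t\leq1$. At each update of $e$, Equation~\eqref{eq:E} gives
\[
u_{t+1}(e)\leq(1-\alpha)u_t(e)+\alpha(\delta q_t+\eta).
\]
There are infinitely many such updates and $u_t(e)$ is constant between them, so $\limsup_t u_t(e)\leq\delta L+\eta$. Since $q_t\leq\max_e u_t(e)+\eta$, we obtain
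\begin{equation}
\label{eq:L}
L\leq\delta L+2\eta,
\end{equation}
that is, $L\leq6\alpha$. We can thus fix a time $n$ at which the script is at $(D,D)$ and $\|Q_n\|\leq7\alpha$ for all initial tables.

\paragraph{Step 3: Writing.}
Take any profile $\boldsymbol{\pi}=(\pi^1,\pi^{-1})$. For a player $i$ and a state $s$, let $e^+=(i,s,\pi^i(s))$ and let $e^-$ be the entry of the other action. The two differences $g(i,s,C)-g(i,s,D)$ are $Sx_s-Ty_s$ and $Sy_s-Tx_s$. As $S^2\neq T^2$, they can be given any pair of signs with $|x_s|,|y_s|<1$. Choose these numbers so that $g(e^+)>g(e^-)$ for all $i$ and $s$. Along the resulting script, $Z_t(e^+)-Z_t(e^-)\to\infty$ by \eqref{eq:Z}. There is therefore an $m$, depending only on the payoffs and $\delta$, such that
\[
Z_m(e^+)-Z_m(e^-)\geq16\qquad\text{for all } i,\ s \text{ and } \boldsymbol{\pi}.
\]

Let $\alpha<\alpha^c:=1/(2m(m+7))$, and follow this script for $m$ periods from any tables with $\|Q_0\|\leq7\alpha$. An update moves an entry by at most $\alpha(T-S)=\alpha$, so $\|Q_t\|\leq(m+7)\alpha$ throughout. Summing \eqref{eq:E} from $E_0=Q_0$ gives
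\[
\|Q_m-\alpha Z_m\|=\|E_m\|\leq7\alpha+2m(m+7)\alpha^2<8\alpha.
\]
Hence $Q_m(e^+)>Q_m(e^-)$ for all $i$ and $s$, and the tables encode $\boldsymbol{\pi}$.

\paragraph{Step 4: Recurrence.}
From any state and any tables, play $(D,D)$ once, then $n$ periods of the erasing script, and then $m$ periods of the writing script for $\boldsymbol{\pi}$. After these $K=1+n+m$ periods the profile is $\boldsymbol{\pi}$. By \eqref{eq:explore}, this sequence has conditional probability at least $(\epsilon/2)^{2K}$ after any history, which proves \eqref{eq:main}.

Starting at any time, the probability of missing $\boldsymbol{\pi}$ in $j$ consecutive blocks of length $K$ is at most $(1-(\epsilon/2)^{2K})^j$, which tends to zero. So every profile is accessible from everywhere and is almost surely visited infinitely often. The unique recurrent set is therefore $\Pi_\epsilon\times\Pi_\epsilon$, which contains all profiles of best responses. \qed

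\section{Proof of Proposition \ref{prop:optimal}}
\label{app:optimal}

Keep the normalisation $T-S=1$, and put $Q^*(i,s,a)=Q^{i,\pi^{-i}}(s,a)$. The routing rule of Step~1 and the bound $|d_t|\leq3$ apply to any positive probability vectors $p_s$, and all entries are again updated infinitely often. We use $p_s(a,b)=\pi^1(a\mid s)\,\pi^{-1}(b\mid s)$. For $e=(i,s,a)$ and each of the two states $s'$ in which $i$ plays $a$, let
\[
\xi(e,s')=(1-\delta)r^i(s')+\delta\max_{a'}Q^*(i,s',a')-Q^*(e).
\]
Summing over these two states, Equation~\eqref{eq:bellman} gives $\sum_{s'}p_s(s')\xi(e,s')=0$. The two values of $\xi$ thus lie on either side of zero. They differ by at most one, so their absolute values sum to at most one. Consequently,
\[
Z_t(e):=\sum_{s'}N_t(s,s')\xi(e,s')=\sum_{s'}d_t(s,s')\xi(e,s')
\]
satisfies $\|Z_t\|\leq3$.

Now put $E_t=Q_t-Q^*-\alpha Z_t$. Equation~\eqref{eq:E} holds with $Q_t-Q^*$ in place of $Q_t$, and with $V^i_t-\max_{a'}Q^*(i,s_{t+1},a')$ in place of $V^i_t$. The latter is at most $\|Q_t-Q^*\|$ in absolute value. Step~2 therefore applies with $\eta=3\alpha$, and \eqref{eq:L} gives
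\[
\limsup_{t\to\infty}\,\sup_{Q_0}\|Q_t-Q^*\|\leq\frac{6\alpha}{1-\delta}
\]
along the script. For any $\rho>6\alpha/(1-\delta)$, a fixed finite sequence of play thus brings all tables within $\rho$ of $Q^*$. As in Step~4, this sequence almost surely occurs infinitely often. Letting $\rho$ decrease to $6\alpha/(1-\delta)$ along a sequence proves the first claim.

Under \eqref{eq:threshold} we may take $\rho<\Delta/2$. Tables within $\rho$ of $Q^*$ then encode the profile $(\mathrm{BR}(\pi^{-1}),\mathrm{BR}(\pi^1))$, which proves the second claim. \qed

\end{document}
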